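# A Short Proof of Consistency for Kernel Machines With Missing Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Goldberg introduced a doubly-robust kernel machine for responses that are missing at random. Their main theorem states that it is universally consistent if either of two working models is correct. We give a short proof based on the Cauchy–Schwarz inequality and the variance of an average in a Hilbert space. The proof needs no covering numbers, exponential inequalities or sample splitting, and it allows a wider range of regularization parameters. We also give a short proof for their weighted-complete-case machine and improve both learning rates. Two implicit conventions of the original theorem are made explicit, and examples show that neither can simply be dropped.

## 1. Introduction

We revisit the consistency of kernel machines trained on a sample in which some responses were never recorded. A typical example is a survey that has covariates for every district but visits only some districts, with a probability that depends on the covariates. The responses are then missing at random (MAR), and the average loss over the complete cases is in general a biased estimate of the risk.

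Two corrections are classical. The first weights each complete case by the inverse of its estimated probability of being observed. The second adds a term computed from a model for the response (Robins, Rotnitzky and Zhao, 1994). Liu and Goldberg (2018), hereafter LG, built a kernel machine from each correction. Their main result, Theorem 4.2, is that the second machine, with the quadratic loss, is consistent when either model is correct. Their Theorem 4.1 treats the first machine with a general convex loss. The journal version is Liu and Goldberg (2020); all numbering and comments here refer to the 2018 preprint.

LG compare the empirical and true risks uniformly over a growing ball of functions. For the doubly-robust machine they combine a covering-number oracle inequality, a functional Hoeffding inequality and the functional delta method.

We avoid this comparison. The doubly-robust machine is ridge regression on pseudo-responses, and we split each pseudo-response into the regression function, a centered noise and a remainder. Subtracting two normal equations shows that the noise enters the risk only through one average in the Hilbert space. The remainder enters only through its empirical mean square, *which is not divided by the regularization parameter*. The remainder may therefore depend on the sample in any way and tend to zero arbitrarily slowly. In particular, the misspecified model needs no rate of convergence. The whole argument is in Sections A.4 and A.5.

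The ingredients have a long history. Doubly-robust pseudo-responses were studied by Rubin and van der Laan (2007) and Kennedy (2023), and they are visible in the formula that LG use for computation in their Section 3.4. The analysis of ridge regression through averages of Hilbert-space vectors follows Smale and Zhou (2007) and Caponnetto and De Vito (2007). For the weighted machine we use the Rademacher bound of Bartlett and Mendelson (2002), whose short proof is included.

Among recent work, Anancharoenkij and Ponnoprat (2026) is the closest. They obtain rates for doubly-robust ridge regression using a split sample, a fixed lower bound on the estimated propensity score, and Sobolev assumptions. Kim (2026) also controls a perturbation of pseudo-responses through an empirical mean square. Van der Laan (2026) allows the nuisance models to be fitted on the same sample, under Donsker-type conditions. Our contribution is an elementary and complete argument in the setting of LG.

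Section 2 fixes the notation and Section 3 recalls the two machines. Section 4 states the results and compares them with those of LG, and Section 5 concludes. The proofs are in Appendix A and the examples in Appendix B.

## 2. Preliminaries

Let $(M_i,X_i,Y_i)$, $i\le n$, be independent copies of $(M,X,Y)\sim P$. The covariate $X$ lies in a compact subset $\mathcal X$ of a Euclidean space. The response $Y\in\mathcal Y\subset\mathbb R$ is observed if $M=1$ and missing if $M=0$. The propensity score is $\pi(x)=\Pr(M=1\mid X=x)$.

**Assumption 2.1.** $M$ and $Y$ are independent given $X$, and $\pi\ge 2c$ for some $c\in(0,1/2)$.

The loss $L(y,t)\ge0$ is convex in $t$ and satisfies $L(y,0)\le1$. For each $a>0$ it is $C_L(a)$-Lipschitz in $t\in[-a,a]$, uniformly in $y$. The risk is $R(f)=\mathrm E\,L(Y,f(X))$, and $R^*$ is its infimum over measurable $f$.

Let $\mathcal H$ be the separable reproducing kernel Hilbert space of a universal kernel $k$ with $k(x,x)\le1$. Put $k_x=k(x,\cdot)$, so that $f(x)=\langle f,k_x\rangle$ and $|f(x)|\le\|f\|$. For $\lambda>0$ define
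$$
J(f)=\lambda\|f\|^2+R(f),\qquad f_\lambda=\operatorname*{arg\,min}_{f\in\mathcal H}J(f),\qquad A_2(\lambda)=J(f_\lambda)-R^*.
$$
Every regularized objective in this paper is continuous and strongly convex, so it has a unique minimizer. We have
$$
J(f_\lambda)\le J(0)\le1,\qquad A_2(\lambda)\to0\quad\text{as }\lambda\to0. \tag{2.1}
$$

The limit follows from the standard identity $\inf_{\mathcal H}R=R^*$ (Steinwart and Christmann, 2008, Chapter 5). To check it, note that $R(f1_{\{|f|\le a\}})\le R(f)+\Pr(|f(X)|>a)$, so it suffices to approximate bounded $f$. If $|f|\le a$, then $f$ is an $L_1(P_X)$-limit of continuous functions bounded by $a$. By universality it is also a limit of elements of $\mathcal H$ bounded by $a+1$, and their risks converge by the Lipschitz property.

We write $\mathbb P_n$ for the sample average, and $P\phi$ for the integral of $\phi$ with the sample held fixed. If random vectors $\zeta_i$ in a Hilbert space satisfy $\mathrm E\langle\zeta_i,\zeta_j\rangle=0$ for $i\neq j$, then expanding the square gives
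$$
\mathrm E\Big\|\frac1n\sum_{i=1}^n\zeta_i\Big\|^2=\frac1{n^2}\sum_{i=1}^n\mathrm E\|\zeta_i\|^2. \tag{2.2}
$$
In particular, $\mathrm E\|(\mathbb P_n-P)\phi\|^2\le P\|\phi\|^2/n$ for a nonrandom Hilbert-valued function $\phi$.

## 3. Kernel machines with missing responses

Let $\widehat\pi>0$ be an estimator of $\pi$, and put $\widehat w_i=M_i/\widehat\pi(X_i)$.

### 3.1. Weighted-complete-case kernel machines

The first machine, $f^W$, minimizes
$$
\widehat J(f)=\lambda\|f\|^2+\mathbb P_n\{\widehat w\,L(Y,f(X))\},\qquad f\in\mathcal H .
$$

### 3.2. Doubly-robust kernel machines

Here $L(y,t)=(y-t)^2$, so the normalization $L(y,0)\le1$ means that $\mathcal Y\subset[-1,1]$. With $m(x)=\mathrm E(Y\mid X=x)$ we have $R(f)-R^*=P(f-m)^2$.

The working model is a family of distribution functions $F(y\mid x,\beta)$ on $\mathcal Y$, indexed by $\beta\in\mathbb B\subset\mathbb R^\ell$. Put
$$
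H(x,\beta,t)=\int(y-t)^2\,dF(y\mid x,\beta),\qquad \mu_\beta(x)=\int y\,dF(y\mid x,\beta)\in[-1,1].
$$
We keep two standing assumptions of LG: the estimator $\widehat\beta$ converges in probability to some $\beta^*\in\mathbb B$, and $H$ is continuous in $\beta$ for each $x$. Then $\mu_\beta(x)=\{H(x,\beta,-1)-H(x,\beta,1)\}/4$ is continuous in $\beta$ as well. When the model is correct, $\beta_0$ denotes the true parameter, so that $\mu_{\beta_0}=m$.

The second machine, $f^{DR}$, minimizes
$$
\lambda\|f\|^2+\mathbb P_n\big\{\widehat w\,(Y-f(X))^2+(1-\widehat w)H(X,\widehat\beta,f(X))\big\},\qquad f\in\mathcal H.
$$
Up to a term that does not depend on $f$, this objective equals
$$
\lambda\|f\|^2+\mathbb P_n(Z-f(X))^2,\qquad Z_i=\widehat w_iY_i+(1-\widehat w_i)\mu_{\widehat\beta}(X_i). \tag{3.1}
$$
We call the $Z_i$ pseudo-responses.

## 4. Theoretical results

### 4.1. Assumptions, conditions and errors

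As in LG, the error of $\widehat\pi$ is measured by $Err_n=\sup_x|\widehat\pi(x)-\pi(x)|$. The next three hypotheses are theirs, or slightly weaker. The second is used only for rates.

**Assumption 4.1.** $0<c_n\le\widehat\pi\le1$, where $1/c_n=O(n^d)$ and $0\le d<1/2$.

**Assumption 4.2.** $A_2(\lambda)\le b\lambda^\gamma$ for some $b>0$ and $\gamma\in(0,1]$.

**Condition 4.1.** There are $r>0$ and $q\ge0$ such that $C_L(a)\le ra^q$ for $a\ge1$.

LG take $F$ to be continuously differentiable in $\beta$, and $\widehat\pi$ to be an estimate of the law of $M$ given $X$. The next two conditions make these conventions precise.

**Condition 4.2.** The derivative $\partial F(y\mid x,\beta)/\partial\beta$ is bounded, uniformly in $x$ and $y$, on a bounded convex neighborhood $\mathbb B^*$ of $\beta^*$ in $\mathbb B$.

**Condition 4.3.** The estimator $\widehat\pi$ is computed from $(M_i,X_i)_{i\le n}$.

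Condition 4.2 holds when continuous differentiability is understood in the supremum norm, which is how LG use it in proving their Lemma 4.2. Since $\mu_\beta(x)=1-\int_{-1}^1F(y\mid x,\beta)\,dy$, it gives a constant $K$ such that
$$
\|\mu_\beta-\mu_{\beta'}\|_\infty\le K|\beta-\beta'|,\qquad\beta,\beta'\in\mathbb B^*. \tag{4.1}
$$
Condition 4.3 holds for every regression of $M$ on $X$, including the logit and probit fits of LG.

LG also assume that the unit ball of $\mathcal H$ has $\varepsilon$-entropy $O(\varepsilon^{-2p})$ for some $p>0$. We do not need this. Their results involve the exponent
$$
\kappa_q=\min\Big(\frac1{2p+2},\frac12-d\Big)-\frac{(q+1)d}2\ \le\ \frac12-d,
$$
and they have content only when it is positive.

### 4.2. Theoretical results for the weighted-complete-case machine

**Theorem 4.1.** *Suppose that Assumption 2.1 and Condition 4.1 hold and that $Err_n=o_p(1)$. If $\lambda_n\to0$ and $n\lambda_n^{q+1}\to\infty$, then $R(f^W)\to R^*$ in probability.*

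This contains Theorem 4.1 of LG, which requires $Err_n=O_p(n^{-1/2})$ and $\lambda_n^{(q+1)/2}n^{\kappa_q}\to\infty$. It follows from the oracle inequality in Theorem A.1.

**Corollary 4.1.** *Suppose that Assumptions 2.1 and 4.2 and Condition 4.1 hold and that $Err_n=O_p(n^{-1/2})$. If $\lambda_n=n^{-s}$ with $0<s\le1/(2\gamma+q+1)$, then $R(f^W)-R^*=O_p(n^{-s\gamma})$.*

The rate of LG is the case $s=2\kappa_q/(2\gamma+q+1)$.

### 4.3. Theoretical results for the doubly-robust machine

**Theorem 4.2.** *In the setting of Section 3.2, suppose that Assumptions 2.1 and 4.1 hold, together with one of the following:*

*(i) $Err_n=o_p(1)$;*

*(ii) $|\widehat\beta-\beta_0|=o_p(n^{-d})$, and Conditions 4.2 and 4.3 hold;*

*(iii) $|\widehat\beta-\beta_0|=o_p(1)$, and $\|\widehat\pi-\pi^*\|_\infty=o_p(1)$ for a nonrandom $\pi^*$ with $\inf\pi^*>0$.*

*If $\lambda_n\to0$ and $\lambda_nn^{1/2-d}\to\infty$, then $R(f^{DR})\to R^*$ in probability.*

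The proof uses the deterministic oracle inequality in Theorem A.2.

Theorem 4.2 of LG assumes $\lambda_n\to0$ and $\lambda_nn^{\kappa_1}\to\infty$, which implies our requirement on $\lambda_n$. Its first alternative, $Err_n=O_p(n^{-1/2})$, is contained in (i). Its second alternative, $|\widehat\beta-\beta_0|=O_p(n^{-1/2})$, is contained in (ii) under the conventions of Section 4.1, because $d<1/2$.

**Remark 4.1.** One could read LG more literally, allowing $\widehat\pi$ to use the responses and requiring differentiability only for each fixed $(x,y)$. Case (i) is unaffected. LG assume throughout that $\widehat\pi$ has a limit $\pi^*$, and case (iii) gives their second alternative on this reading whenever the limit is uniform and bounded away from zero. Without a restriction of this kind the literal statement is false: Appendix B gives a counterexample for each of Conditions 4.2 and 4.3. The role of Condition 4.3 is not visible in the preprint's proof, which uses $|\mathbb P_n(\phi\psi)|\le|\mathbb P_n\phi|\sup|\psi|$ for a function $\phi$ that changes sign. That inequality does not hold in general, and we do not use it.

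**Corollary 4.2.** *In the setting of Section 3.2, suppose that Assumptions 2.1, 4.1 and 4.2 and Conditions 4.2 and 4.3 hold. Suppose also that $Err_n=O_p(n^{-1/2})$ or $|\widehat\beta-\beta_0|=O_p(n^{-1/2})$. If $\lambda_n=n^{-s}$ with $0<s<1/2-d$, then $R(f^{DR})-R^*=O_p(n^{-s\gamma})$.*

The rate of LG is the case $s=\kappa_1/(\gamma+1)$. For $d=0$ and $\gamma=1$, their exponent is below $1/4$, whereas Corollary 4.2 gives every exponent below $1/2$.

## 5. Conclusion and discussion

Both machines are consistent without any entropy assumption on the kernel. For the doubly-robust machine, the two halves of double robustness are two choices of the noise term in a single inequality.

We do not claim that the rates are optimal, and information on the spectrum of the kernel may improve them. The reduction (3.1) uses the quadratic loss, so our argument does not settle the question raised by LG of doubly-robust machines for general convex losses.

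## Appendix A. Proofs of the results

Sections A.4 and A.5 prove the main theorem and are independent of Sections A.1–A.3.

### A.1. Oracle inequality for the weighted-complete-case machine

**Theorem A.1.** *Let Assumption 2.1 hold and put $B=(c\lambda)^{-1/2}$. There is a random variable $S\ge0$ with $\mathrm ES\le BC_L(B)/(c\sqrt n)$ such that, whenever $Err_n\le c$,*
$$
\lambda\|f^W\|^2+R(f^W)-R^*\le A_2(\lambda)+Err_n/c^2+S .
$$

*Proof.* Put $w=M/\pi(X)$, $L_f=L(Y,f(X))$ and $J_n(f)=\lambda\|f\|^2+\mathbb P_n(wL_f)$. Assumption 2.1 gives $P(wL_f)=R(f)$, and hence $J(f)-J_n(f)=(P-\mathbb P_n)(wL_f)$. Define
$$
S=\sup_{\|f\|\le B}(P-\mathbb P_n)\{w(L_f-L_{f_\lambda})\}.
$$
By (2.1), $\|f_\lambda\|\le B$, so $S\ge0$.

Suppose that $Err_n\le c$. Then $\widehat\pi\ge c$, so $\widehat J(f^W)\le\widehat J(0)\le1/c$ and $\|f^W\|\le B$. With $\delta=Err_n/(2c)\le 1/2$ we have $|w_i-\widehat w_i|\le\delta\widehat w_i$. Since $L\ge0$, it follows that $|J_n-\widehat J|\le\delta\widehat J$. Therefore
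$$
J(f^W)-J(f_\lambda)-S\le J_n(f^W)-J_n(f_\lambda)\le(1+\delta)\widehat J(f^W)-(1-\delta)\widehat J(f_\lambda)\le2\delta\widehat J(f^W)\le\frac{Err_n}{c^2}.
$$

It remains to bound $\mathrm ES$. All suprema below are over the ball of radius $B$. Put $\varphi_i(t)=w_iL(Y_i,t)$, and let $\sigma_i$ be independent fair signs. Write $P(wL_f)$ as the expected average over an independent copy of the sample, and move that expectation outside the supremum. The resulting differences are symmetric, so they may be multiplied by the $\sigma_i$. Splitting the supremum gives
$$
\mathrm ES=\mathrm E\sup_f(P-\mathbb P_n)(wL_f)\le\frac2n\,\mathrm E\sup_f\sum_i\sigma_i\varphi_i(f(X_i)).
$$

Each $\varphi_i$ is Lipschitz on $[-B,B]$ with constant $\Lambda=C_L(B)/(2c)$. We use the contraction argument of Ledoux and Talagrand (1991), in the form given by Meir and Zhang (2003). For any bounded functional $T$ on the ball,
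$$
\begin{aligned}
\mathrm E_{\sigma_i}\sup_f\{T(f)+\sigma_i\varphi_i(f(X_i))\}
&\le\tfrac12\sup_{f,g}\{T(f)+T(g)+\Lambda|f(X_i)-g(X_i)|\}\\
&=\mathrm E_{\sigma_i}\sup_f\{T(f)+\sigma_i\Lambda f(X_i)\}.
\end{aligned}
$$
The equality holds because symmetry in $f$ and $g$ allows us to drop the absolute value. Applying this for $i=1,\dots,n$ in turn, and then using (2.2), we get
$$
\mathrm ES\le\frac{2\Lambda}n\,\mathrm E\sup_f\sum_i\sigma_if(X_i)=\frac{2\Lambda B}n\,\mathrm E\Big\|\sum_i\sigma_ik_{X_i}\Big\|\le\frac{2\Lambda B}{\sqrt n}.\qquad\square
$$

### A.2. Proof of Theorem 4.1

The event $Err_n\le c$ has probability tending to one. Theorem A.1, Condition 4.1 and Markov's inequality give
$$
R(f^W)-R^*\le A_2(\lambda_n)+Err_n/c^2+O_p\big(n^{-1/2}\lambda_n^{-(q+1)/2}\big). \tag{A.1}
$$
All three terms tend to zero in probability. $\square$

### A.3. Proof of Corollary 4.1

The terms in (A.1) have orders $n^{-s\gamma}$, $n^{-1/2}$ and $n^{\{s(q+1)-1\}/2}$. The first dominates when $s(2\gamma+q+1)\le1$. $\square$

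### A.4. Oracle inequality for the doubly-robust machine

Define
$$
U=(\mathbb P_n-P)\{(m-f_\lambda)(X)\,k_X\},\qquad\Delta=\|(\mathbb P_n-P)(k_X\otimes k_X)\|,
$$
where the last norm is that of the Hilbert space $\mathcal H\otimes\mathcal H$.

**Theorem A.2.** *Let $\xi_i$ and $\rho_i$ be any numbers, possibly depending on the whole sample, such that $Z_i=m(X_i)+\xi_i+\rho_i$. Put $V=\mathbb P_n(\xi k_X)$. Then*
$$
\lambda\|f^{DR}\|^2+R(f^{DR})-R^*\le A_2(\lambda)+\Big(1+\frac\Delta\lambda\Big)\Big(\frac{\|U+V\|^2}\lambda+\mathbb P_n\rho^2\Big).
$$

*Proof.* The gradients of (3.1) and of $J$ vanish at their minimizers, so
$$
\lambda f^{DR}=\mathbb P_n\{(Z-f^{DR}(X))k_X\},\qquad\lambda f_\lambda=P\{(m-f_\lambda)(X)\,k_X\}. \tag{A.2}
$$
Let $g=f^{DR}-f_\lambda$ and $N=(\lambda\|g\|^2+\mathbb P_ng^2)^{1/2}$. Subtracting the two equations gives $\lambda g=U+V+\mathbb P_n\{(\rho-g(X))k_X\}$. Take the inner product with $g$ and apply the Cauchy–Schwarz inequality:
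$$
N^2=\langle U+V,g\rangle+\mathbb P_n(\rho g)\le N\Big(\frac{\|U+V\|^2}\lambda+\mathbb P_n\rho^2\Big)^{1/2}.
$$
Since $g(x)^2=\langle g\otimes g,k_x\otimes k_x\rangle$, we have $Pg^2\le\mathbb P_ng^2+\Delta\|g\|^2$. The functional $J$ is quadratic and is minimized at $f_\lambda$, so
$$
J(f^{DR})-J(f_\lambda)=\lambda\|g\|^2+Pg^2\le(1+\Delta/\lambda)N^2 .
$$
The last two displays prove the claim. $\square$

### A.5. Proof of Theorem 4.2

By (2.1), $P(m-f_\lambda)^2\le R(f_\lambda)\le1$. Hence (2.2) gives $\mathrm E\|U\|^2\le1/n$ and $\mathrm E\Delta^2\le1/n$. In particular $\Delta/\lambda_n=o_p(1)$, and Theorem A.2 yields
$$
R(f^{DR})-R^*\le A_2(\lambda_n)+O_p(1)\Big(\frac{n^{-1}+\|V\|^2}{\lambda_n}+\mathbb P_n\rho^2\Big). \tag{A.3}
$$
As $n^{2d-1}/\lambda_n\to0$, it suffices to find a decomposition with $\|V\|^2=O_p(n^{2d-1})$ and $\mathbb P_n\rho^2=o_p(1)$.

For any weights $w_i$ and any $\beta\in\mathbb B$, we have $Z_i=m(X_i)+\xi_i+\rho_i$ with
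$$
\begin{aligned}
\xi_i&=w_i\{Y_i-m(X_i)\}+(1-w_i)(\mu_\beta-m)(X_i),\\
\rho_i&=(\widehat w_i-w_i)\{Y_i-\mu_{\widehat\beta}(X_i)\}+(1-w_i)(\mu_{\widehat\beta}-\mu_\beta)(X_i).
\end{aligned} \tag{A.4}
$$

*Cases (i) and (iii).* In case (i) put $\pi^*=\pi$. Take $w_i=M_i/\pi^*(X_i)$ and $\beta=\beta^*$. By Assumption 2.1,
$$
\mathrm E(\xi_i\mid X_i)=\Big(1-\frac{\pi(X_i)}{\pi^*(X_i)}\Big)(\mu_{\beta^*}-m)(X_i)=0,
$$
because one of the two factors vanishes. The vectors $\xi_ik_{X_i}$ are thus independent, centered and uniformly bounded, and (2.2) gives $\|V\|^2=O_p(1/n)$.

The first term of $\rho_i$ is $o_p(1)$ uniformly in $i$, since $\inf\pi^*>0$. In the second term $1-w_i$ is bounded. Put $\omega_t(x)=\sup_{|\beta-\beta^*|\le t}\{\mu_\beta(x)-\mu_{\beta^*}(x)\}^2\le4$. For $\varepsilon,t>0$, Markov's inequality gives
$$
\Pr\{\mathbb P_n(\mu_{\widehat\beta}-\mu_{\beta^*})^2>\varepsilon\}\le\Pr(|\widehat\beta-\beta^*|>t)+P\omega_t/\varepsilon .
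$$
Let $n\to\infty$ and then $t\to0$. Continuity in $\beta$ and dominated convergence give $P\omega_t\to0$. Hence $\mathbb P_n\rho^2=o_p(1)$.

*Case (ii).* Take $w_i=\widehat w_i$ and $\beta=\beta_0$, so that
$$
\xi_i=\widehat w_i\{Y_i-m(X_i)\},\qquad\rho_i=(1-\widehat w_i)(\mu_{\widehat\beta}-\mu_{\beta_0})(X_i).
$$
Condition on $(M_j,X_j)_{j\le n}$. The weights are then fixed by Condition 4.3. The $\xi_i$ are independent, bounded by $2/c_n$, and centered by Assumption 2.1. So (2.2) gives $\|V\|^2=O_p(n^{2d-1})$. By (4.1), with probability tending to one,
$$
\max_i|\rho_i|\le K|\widehat\beta-\beta_0|/c_n, \tag{A.5}
$$
and the right side is $o_p(1)$. $\square$

### A.6. Proof of Corollary 4.2

We find a decomposition in which $\|V\|^2$ and $\mathbb P_n\rho^2$ are both $O_p(n^{2d-1}\log n)$. Since $2s<1-2d$, the bound (A.3) is then at most $bn^{-s\gamma}+o_p(n^{-s})$, as required.

If $|\widehat\beta-\beta_0|=O_p(n^{-1/2})$, the decomposition of case (ii) works, by (A.5).

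Now let $Err_n=O_p(n^{-1/2})$. No rate is assumed for $\widehat\beta$, so we use the classical device of rounding it. Choose a nonrandom set $G_n\subset\mathbb B^*$ of $O(n^{\ell/2})$ points that is $n^{-1/2}$-dense in $\mathbb B^*$. In (A.4) take $w_i=M_i/\pi(X_i)$, and let $\beta$ be a point of $G_n$ nearest to $\widehat\beta$. Then $\mathbb P_n\rho^2=O_p(1/n)$, by (4.1) and the bound on $Err_n$.

For each fixed $\beta\in G_n$, the corresponding vector $V(\beta)$ is an average of independent centered vectors of norm at most $C=2/c$. Thus $\mathrm E\|V(\beta)\|\le C/\sqrt n$, and changing one observation changes $\|V(\beta)\|$ by at most $2C/n$. McDiarmid's (1989) inequality states that a function of $n$ independent variables, each of which can change it by at most $a$, exceeds its mean by $u>0$ with probability at most $\exp\{-2u^2/(na^2)\}$. Therefore
$$
\Pr\Big\{\max_{\beta\in G_n}\|V(\beta)\|>\frac{C(1+t)}{\sqrt n}\Big\}\le|G_n|\,e^{-t^2/2}.
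$$
Taking $t^2=(\ell+1)\log n$ gives $\|V\|^2=O_p(n^{-1}\log n)$. $\square$

## Appendix B. Calculations for Remark 4.1

These examples are not used in the proofs. In both, $|\widehat\beta-\beta_0|\le n^{-1/2}$, the response model is correct and smooth in $\beta$ for each $(x,y)$, and $\widehat\pi$ converges uniformly to a positive function. Nevertheless the risk diverges.

Let $X$, $M$ and $Y$ be independent and uniform on $[0,1]$, $\{0,1\}$ and $\{-1,1\}$, respectively. Then $m=0$, and a model for $Y$ is determined by $\mu_\beta$. Take the universal kernel $k(x,x')=e^{xx'-1}$, which is smooth and so satisfies the entropy condition for every $p>0$. Let $p=1/4$, $d=1/10$ and $\lambda_n=n^{-1/4}$. Then $\kappa_1=3/10$, so $\lambda_n$ is admissible for LG.

Under Assumption 4.1, $|Z_i|=O(n^{1/10})$. Comparing with $f=0$ in (3.1) gives $\|f^{DR}\|=O(n^{9/40})$. Evaluating the first equation of (A.2) at $x=0$, and using (2.2), we get
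$$
\mathbb P_n(Z-f^{DR})=e\lambda_nf^{DR}(0)\to0,\qquad|(\mathbb P_n-P)f^{DR}|\le\|f^{DR}\|\,\|(\mathbb P_n-P)k_X\|=o_p(1).
$$
Hence $R(f^{DR})-R^*\ge(Pf^{DR})^2=\{\mathbb P_nZ+o_p(1)\}^2$. In both examples the $Z_i$ are independent and identically distributed, so $\mathbb P_nZ=\mathrm EZ_1+o_p(1)$. It remains to arrange that $|\mathrm EZ_1|\to\infty$.

Put $u(x)=x^{20}$ for $x>0$ and $u(0)=1$, and let
$$
\epsilon_n=n^{-1/10},\qquad I_n=\{u\le\epsilon_n\},\qquad\pi^*=u/2,\qquad\pi_n=\max(u,\epsilon_n)/2 .
$$
Then $\Pr(X\in I_n)=n^{-1/200}$. Both estimators below take values in $[\epsilon_n/4,1/2]$ and lie within $\epsilon_n/2$ of $\pi^*$.

*Without Condition 4.3.* Let $\mu_\beta=\tanh\beta$ and $\widehat\beta=\beta_0=0$. Let $\widehat\pi$ equal $\pi_n$, except that it is halved at those $X_i\in I_n$ for which $M_i=Y_i=1$. The $X_i$ are almost surely distinct, so $Z_i$ depends only on the $i$th observation, and
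$$
\mathrm EZ_1=\frac{n^{-1/200}}4\Big(\frac4{\epsilon_n}-\frac2{\epsilon_n}\Big)\to\infty .
$$

*Without Condition 4.2.* Let $\widehat\pi=\pi_n$, $\mu_\beta(x)=\tanh\{\beta/u(x)^5\}$, $\beta_0=0$ and $\widehat\beta=n^{-1/2}$. Then $\mu_{\widehat\beta}\ge0$ everywhere and $\mu_{\widehat\beta}\ge\tanh1$ on $I_n$. Since $\pi_n\le1/2$,
$$
\mathrm EZ_1=P\Big\{\Big(1-\frac1{2\pi_n}\Big)\mu_{\widehat\beta}\Big\}\le-n^{-1/200}(\epsilon_n^{-1}-1)\tanh1\to-\infty .
$$
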